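\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Eff}{Eff}

\begin{document}
\title{Fully Efficient Subdata Selection for Clusterwise Linear Regression with General Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clusterwise linear regression, information is lost because the cluster labels are not observed. Liu, Stufken and Yang showed that this loss vanishes for IBOSS subdata of fixed size, under normal or lognormal covariates and conditions on the parameters, and that IBOSS then has the optimal convergence rate. We show that any subdata of size $k=o(N)$ from $N$ data points can be modified, using the covariates alone, so that it asymptotically has the information that the original subdata would have had with labels. This yields D-efficiency tending to one, and not only the optimal rate. The result holds under an unboundedness condition on the covariates that is necessary and sufficient, and $k=o(N)$ is also necessary. The excluded parameters form a null set, which is empty for elliptical covariates. We also find exactly when IBOSS itself loses no information.
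\end{abstract}

\section{Introduction}

Large datasets often combine several populations, each with its own relationship between the response and the covariates. Mixture-of-Experts models describe such data through a latent cluster label, and clusterwise linear regression (CLR) is the basic example. These models are expensive to fit. It is therefore natural to fit them to $k$ well-chosen points, the \emph{subdata}, in place of all $N$ points, the \emph{full data}.

For linear regression, the information-based optimal subdata selection (IBOSS) method of Wang, Yang and Stufken \cite{WYS} takes the extreme values of each covariate in turn. More efficient selections are now known \cite{PW,GS}, and exchange algorithms come close to the optimum in polynomial time \cite{LZ}. For CLR the information matrix has no closed form and depends on the unknown parameters. Jha, Ashwood and Pillow \cite{JAP} observed that it equals the information in labelled data at inputs where the response reveals the label, and can be much smaller at inputs where the experts agree.

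The closest earlier work is that of Liu, Stufken and Yang \cite{LSY}, whose theorems we cite by their numbers in the arXiv version. Their Theorems 3.2 and 3.3 show that the information missing from IBOSS subdata vanishes, give the limiting covariance matrix, and show that its rate is optimal. They assume that $k$ is fixed, that the covariates are normal or lognormal, and that the slopes avoid certain hyperplanes. In the lognormal case each covariate must also be negatively correlated with another one, a condition that they suggest is dispensable. Yang et al.\ \cite{Yang} have since given a nearly optimal algorithm for a known information matrix. For CLR they apply it to the surrogate matrix of \cite{LSY}, which leaves open the efficiency under the true information matrix.

We strengthen the result of \cite{LSY} in four respects.
\begin{enumerate}
\item The optimal rate is replaced by the optimal constant. The D-efficiency tends to one, relative to the best subdata that could be chosen with the parameters known. For $k\to\infty$ there is a corresponding result in the Loewner order.
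\item The two covariate distributions are replaced by a necessary and sufficient condition, which involves no moments, density or regularity of the tails.
\item A fixed $k$ is replaced by any $k=o(N)$, and this range cannot be enlarged.
\item For normal and all other unbounded elliptical covariates, no parameter value is excluded. In general the excluded slope differences have Hausdorff dimension at most $p-1$ in $\R^p$, which is best possible.
\end{enumerate}
A different selection rule is needed for this. We show that IBOSS is generally not fully efficient, and that the lognormal limit in \cite{LSY} is false when all correlations are positive.

Section \ref{model} introduces the model and Section \ref{main} presents the main results. Section \ref{iboss} compares them with IBOSS, and Section \ref{conclusion} concludes. All proofs are in the Appendix.

\section{Clusterwise Linear Regression and Subdata Selection}\label{model}

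Let $z_1,z_2,\ldots$ be iid from a distribution $F$ on $\R^p$ that is not concentrated on an affine hyperplane. Put $x_i=(1,z_i^T)^T$ and $d=p+1$. Given the covariates, the responses are independent with
\[
y_i\sim\sum_{g=1}^G\pi_g\,\mathcal N(x_i^T\beta_g,\sigma_g^2),
\]
where $\pi_g>0$, $\sigma_g>0$ and the $\beta_g$ are distinct. The parameter is
\[
\theta=(\beta_1,\ldots,\beta_G,\sigma_1^2,\ldots,\sigma_G^2,\pi_1,\ldots,\pi_{G-1}).
\]
The last $p$ coordinates of $\beta_g$ form its slope vector, and two experts are \emph{parallel} if their slope vectors agree. We write $\cD=\cD(\theta)$ for the finite set of nonzero differences of slope vectors. Throughout, $F$, $G$ and $\theta$ are fixed, $N\to\infty$, and $k=k_N\ge d$.

Subdata is a set $\delta\subset\{1,\ldots,N\}$ of size $k$. With $I(x)$ the Fisher information for $\theta$ in one response at $x$, let
\[
I(\delta)=\sum_{i\in\delta}I(x_i),\qquad M(\delta)=\sum_{i\in\delta}x_ix_i^T,\qquad
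\Eff(\delta)=\frac{\det I(\delta)}{\max_{\delta'}\det I(\delta')}.
\]
The usual D-efficiency is a fixed power of $\Eff(\delta)$. Let $V_g(\delta)$ be the block of $I(\delta)^{-1}$ that belongs to $\beta_g$. This is the matrix that \cite{LSY} evaluates as the covariance of $\hat\beta_g$.

Matrix inequalities refer to the Loewner order, and $A\sim B$ means $(1-o_P(1))B\le A\le(1+o_P(1))B$. Let $\delta^*$ maximize $\det M(\delta)$, so that it is D-optimal for the linear model, and put $M^*=M(\delta^*)$. Ties are broken so that $M^*$ does not depend on the order of the data. Almost surely $M^*$ is nonsingular for all large $N$, and we work on the event that it is. A sequence of subdata is \emph{nondegenerate} if $\det M^*/\det M(\delta)=O_P(1)$. By Lemma \ref{lev}, this holds whenever $\det M(\delta)$ is positive and cannot be increased by exchanging one point.

\section{Main results}\label{main}

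\subsection{Bounding the Fisher information matrix}

Group parallel experts into \emph{classes}. Let $I_C(x)$ be the information in the pair consisting of the response and the class of its expert. Put $I_M(x)=I_C(x)-I(x)$, and define $I_C(\delta)$ and $I_M(\delta)$ by summation. If no experts are parallel, then $I_C(\delta)$ is the complete information matrix of \cite{LSY}. It is then block diagonal, with block $(\pi_g/\sigma_g^2)M(\delta)$ for $\beta_g$. We use classes because no choice of $x$ changes the distance between parallel experts.

\begin{theorem}\label{bound}
There are positive constants $c,C,C_0$, depending only on $\theta$, for which the following hold.
\begin{enumerate}
\item[(a)] $I_C(\delta)=\Lambda(M(\delta))$ for an order-preserving linear map $\Lambda$, and
\[
\det I_C(\delta)=C_0\,k^{2G-1}\{\det M(\delta)\}^G.
\]
\item[(b)] $0\le I_M(x)\le\eta(z)I_C(x)$, where $\eta(z)=C\sum_{\Delta\in\cD}e^{-c(\Delta^Tz)^2}$.
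\item[(c)] For every $\Delta\in\cD$,
\[
\det I(\delta)\le\Big\{1-\frac ck\sum_{i\in\delta}e^{-C(\Delta^Tz_i)^2}\Big\}\det I_C(\delta).
\]
\end{enumerate}
\end{theorem}

Part (b) is a relative form of the bound in \cite[Theorem 3.1]{LSY}, and uses the same square-root overlap of normal densities.

\subsection{Basic Strategy}

By Theorem \ref{bound}, we need subdata with a large matrix $M(\delta)$ that avoids the slabs $\{z:|\Delta^Tz|\le t\}$, although the directions $\Delta$ are unknown. Optimality for the linear model does not ensure this. For example, a good selection for positive covariates may include points near the origin, and these lie in every slab.

Our strategy is to divide the data into strata and to use only the first points of strata far from the origin. The strata must be fine enough that an exchange within a stratum hardly changes $M(\delta)$, for every $k$ and every $F$. They must also be few enough that a typical slab eventually misses most of each one. The following construction has only polynomially many strata in $m$ at distance $2^m$. Its second step uses the update rule of the online coreset of Woodruff and Yasuda \cite{WY}.

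\begin{algorithm}[Stratification]\label{strata}\
\begin{enumerate}
\item Let $T$ be the first index for which $x_1,\ldots,x_T$ span $\R^d$. Let the columns of $L$ be the $d$ vectors among these that raised the rank, and put $u_i=L^{-1}x_i$. Point $i$ has \emph{level} $m\ge1$ if $i>T$ and $2^{m-1}<|u_i|\le2^m$. All other points have level $0$.
\item For each $m\ge1$, set $A_{m,0}=\Id$ and scan the points of level $m$ in order. If the current matrix is $A_{m,j-1}$ and $u_i^TA_{m,j-1}^{-1}u_i>1$, call $i$ the $j$th \emph{founder} and set $A_{m,j}=A_{m,j-1}+u_iu_i^T$.
\item Let $E_{m,j}=\{u:u^TA_{m,j}^{-1}u\le1\}$. The \emph{layer} of a point $i$ of level $m$ is the least $j$ with $u_i\in E_{m,j}$. A \emph{stratum} consists of the points that share a level $m\ge1$, a layer $j$, and the integer vector $\lfloor m^2A_{m,j}^{-1/2}u_i\rfloor$.
\end{enumerate}
\end{algorithm}

The ellipsoids $E_{m,j}$ increase with $j$, and the $j$th founder lies in $E_{m,j}$. Hence the stratum of point $i$ is determined by $z_1,\ldots,z_i$, and does not depend on $N$ or $k$.

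The second algorithm measures distances by $\|x\|_0^2=x^TM(\delta^0)^{-1}x$, where $\delta^0$ is any nondegenerate reference subdata chosen from the covariates. If the input $\delta$ is of this kind, we may take $\delta^0=\delta$.

\begin{algorithm}[Exchange]\label{exchange}
Given $\delta$, carry out Steps 1 and 2 for every $m\ge1$ for which some stratum of level at least $m$ has at least $k$ points.
\begin{enumerate}
\item Assign each point of $\delta$ of level at least $m$ to its own stratum. Assign every other point of $\delta$ to the stratum whose first point is nearest in $\|\cdot\|_0$, among the strata of level at least $m$ with at least $k$ points.
\item If $n$ points are assigned to a stratum, replace them, in order, by its first $n$ points. With $i'$ denoting the replacement of $i$, put $e_m=\sum_{i\in\delta}\|x_i-x_{i'}\|_0^2$.
\item Let $\hat m$ minimize $e_m+1/m$, and return the corresponding subdata $\tilde\delta$. If no $m$ qualifies, or $M(\delta^0)$ is singular, return $\tilde\delta=\delta$.
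\end{enumerate}
\end{algorithm}

Neither algorithm uses $F$, $G$, $\theta$ or the responses. At most $N/k$ strata have $k$ or more points. So for fixed $p$ the two algorithms take $O(N\bar m)$ arithmetic operations and table look-ups, where $\bar m$ is the highest level. If $F$ has a finite moment of some positive order, then $\bar m=O_P(\log N)$.

\subsection{Main Theorems}

Let $\cB$ be the subspace of all $v\in\R^p$ for which $v^Tz$ is essentially bounded under $F$, and let $b(z)$ be the orthogonal projection of $z$ on $\cB$. Our condition on $F$ is the following.
\begin{quote}
(U) For every open $O\subset\cB$ with $P(b(z)\in O)>0$, the vector $z$ is essentially unbounded on the event $\{b(z)\in O\}$.
\end{quote}
It holds whenever every nonzero linear combination of the covariates is unbounded, since then $\cB=\{0\}$. This covers all nonsingular normal, $t$ and lognormal distributions. It continues to hold if bounded covariates that are independent of these, such as indicators, are added.

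\begin{theorem}\label{free}
Let $F$ satisfy (U). There is a cone $\cE_F\subset\R^p\setminus\{0\}$, depending only on $F$ and of Hausdorff dimension at most $p-1$, with the following property. If $k=o(N)$ and $\cD(\theta)\cap\cE_F=\emptyset$, then there are random variables $\epsilon_N=o_P(1)$ such that the output of Algorithm \ref{exchange} satisfies
\begin{equation}\label{key}
-\epsilon_NI_C(\delta^*)\le I(\tilde\delta)-I_C(\delta)\le\epsilon_NI_C(\delta^*)\qquad\text{simultaneously for all }\delta.
\end{equation}
If $F$ is elliptical, or if $p=1$, then $\cE_F$ is empty.
\end{theorem}

In particular, \eqref{key} holds for every $G$ and Lebesgue almost every $\theta$. The next theorem gives its consequences for efficiency and estimation.

\begin{theorem}\label{opt}
Assume the conditions of Theorem \ref{free}.
\begin{enumerate}
\item[(a)] If $\delta$ is nondegenerate, then $I(\tilde\delta)\sim I_C(\delta)$ and
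\[
\Eff(\tilde\delta)=\Big\{\frac{\det M(\delta)}{\det M^*}\Big\}^G+o_P(1).
\]
If no experts are parallel, then also $V_g(\tilde\delta)\sim(\sigma_g^2/\pi_g)M(\delta)^{-1}$.
\item[(b)] Let $k\to\infty$ and $0<\alpha<1$. From any $\delta$ one can construct, using only the covariates, subdata $\hat\delta$ with
\[
I(\hat\delta)\ge(1-\alpha-o_P(1))I_C(\delta),
\]
uniformly in $\delta$.
\item[(c)] Let $\delta$ be nondegenerate and chosen from the covariates, and suppose that $\max_{i\in\delta}x_i^TM(\delta)^{-1}x_i=o_P(1)$. With probability tending to one, the CLR likelihood based on $\tilde\delta$ has a local maximizer $\hat\theta$ such that $I_C(\delta)^{1/2}(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,\Id)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} By (a), any subdata that is asymptotically D-optimal for the linear model is turned into subdata with $\Eff\to1$ for CLR. The same subdata serves for every $G$ and every nonexceptional $\theta$. Lau and Zhou \cite[Theorem 1.1]{LZ} prove that Fedorov's exchange method finds in polynomial time a set $\delta$ with $\{\det M(\delta)/\det M^*\}^{1/d}\ge(k-d-1)/k$. For $k\to\infty$, full efficiency is therefore attained in polynomial time. Part (b) carries the conclusion over to other monotone homogeneous criteria, such as A- and E-optimality.

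None of the three restrictions in Theorem \ref{free} can be relaxed, even by a method that knows $\theta$.

\begin{theorem}\label{converse}
Suppose that not all experts are parallel.
\begin{enumerate}
\item[(a)] If $k/N\not\to0$, then no map $\delta\mapsto\tilde\delta$ satisfies \eqref{key}.
\item[(b)] If (U) fails, then no map $\delta\mapsto\tilde\delta$ satisfies \eqref{key}.
\item[(c)] For every $p\ge2$ there is an $F$ satisfying (U) such that no map satisfies \eqref{key} when $G=2$ and the slope difference has first coordinate zero.
\end{enumerate}
\end{theorem}

\section{Comparison with IBOSS}\label{iboss}

In this section $k$ is fixed, as in \cite{LSY}. Let $\Sigma=\Phi\rho\Phi$ be nonsingular, where $\rho$ is a correlation matrix and $\Phi=\mathrm{diag}(\sigma_{z1},\ldots,\sigma_{zp})$. For $k=2pr$, the IBOSS subdata $\delta^{IB}$ takes, for each covariate in turn, the $r$ largest and $r$ smallest values among the points not yet selected.

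For lognormal covariates we also give a simple rule whose exceptional set is explicit. Let $n=(n_0,\ldots,n_p)$ be positive integers with sum $k$. The subdata $\delta^n$ takes the $n_j$ largest values of covariate $j$, for $j=1,\ldots,p$. It then takes the $n_0$ largest values of the first covariate among the first $\lceil\log N\rceil$ points. Points already selected are skipped.

\begin{theorem}\label{compare}\
\begin{enumerate}
\item[(a)] Let $F=\mathcal N(\mu,\Sigma)$. Then $I(\delta^{IB})\sim I_C(\delta^{IB})$ if and only if $\Sigma\Delta$ has no zero coordinate for any $\Delta\in\cD$. In that case $\Eff(\delta^{IB})\to(\det\rho)^G$ in probability. For every $\theta$ without parallel experts, the slope block of $(\log N)V_g(\widetilde{\delta^*})$ converges in probability to $\sigma_g^2\Sigma^{-1}/(4r\pi_g)$.
\item[(b)] Let $F=LN(\mu,\Sigma)$. Then $I(\delta^{IB})\sim I_C(\delta^{IB})$ if and only if, for every $\Delta\in\cD$ and every $j$, there are $l,l'$ with $\Delta_l\Delta_{l'}\ne0$ and $\rho_{lj}>0>\rho_{l'j}$. If all correlations are positive, $G\ge2$ and no experts are parallel, then $V_g(\delta^{IB})\sim(\sigma_g^2/\pi_g)M(\delta^{IB})^{-1}$ fails for every $g$.
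\item[(c)] Let $F=LN(\mu,\Sigma)$ with any $\rho$, and suppose that no $\Delta\in\cD$ has a zero coordinate. Then $I(\delta^n)\sim I_C(\delta^n)$, and in probability
\[
\Eff(\delta^n)\to\Big(\frac{n_0\cdots n_p}{\max_{n'}n'_0\cdots n'_p}\Big)^G.
\]
For $n=(pr,r,\ldots,r)$ we have $M(\delta^n)\sim M(\delta^{IB})$.
\end{enumerate}
\end{theorem}

The condition in (a) is that of \cite[Theorem 3.3(a)]{LSY}, with $\sigma_{zj}$ there read as $\sigma_{zl}$. The limit obtained there has $(\Phi\rho^2\Phi)^{-1}$ where ours has $\Sigma^{-1}$. The simulations of \cite{LSY} use $p=10$, $\Phi=\Id$ and correlations $0.5$. In that setting the sum of the limiting slope variances under IBOSS exceeds ours by the factor $\tr\rho^{-2}/\tr\rho^{-1}\approx1.98$.

The relation that fails in (b) is equivalent to the limit in \cite[Theorem 3.3(b)]{LSY}. So the negative correlations assumed there cannot simply be dropped. This concerns the limiting matrix, not the rate. By (c), changing half of the selected points restores that limit for every $\rho$, and taking the $n_j$ as equal as possible gives $\Eff\to1$.

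\section{Conclusions and Future Work}\label{conclusion}

Under (U), and for $k=o(N)$, subdata selection for CLR reduces asymptotically to subdata selection for a single linear model. The reduction preserves the whole information matrix, and both conditions are necessary for it.

Several questions remain. Our results are asymptotic, and convergence may be slow for light-tailed covariates. We have not studied finite-sample performance, nor whether the EM algorithm finds the local maximizer in Theorem \ref{opt}(c). It would be useful to identify $\cE_F$ for more distributions. Finally, when the gates depend on the covariates, $I_C(\delta)$ is no longer a function of $M(\delta)$, so a different exchange step would be needed.

\appendix
\section{The Fisher Information Matrix}

Constants $c$ and $C$ may change from line to line.

\begin{proof}[Proof of Theorem \ref{bound}]
For $x\in\R^d$ with first coordinate $x_0$, let
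\[
D(x)=\mathrm{blkdiag}(\Id_G\otimes x,\;x_0\Id_{2G-1}).
\]
At a data point, $\psi=D(x)^T\theta$ consists of the means $\gamma_g=x^T\beta_g$, the variances and the weights. Let $\phi_g$ be the $\mathcal N(\gamma_g,\sigma_g^2)$ density. For a class $K$ put $f_K=\sum_{g\in K}\pi_g\phi_g$ and $s_K=\nabla_\psi\log f_K$, and let $f=\sum_Kf_K$. Then
\[
I_C(x)=D(x)J_CD(x)^T,\qquad J_C=\sum_K\int s_Ks_K^Tf_K\,dy.
\]

(a) Changing $z$ translates all means in a class by the same amount, so $J_C$ does not depend on $z$. To see that it is positive definite, suppose $a^TJ_Ca=0$. Then $\sum_{g\in K}P_g\phi_g=0$ for each $K$, where
\[
P_g(y)=\dot\pi_g+\pi_g\dot\gamma_g\frac{y-\gamma_g}{\sigma_g^2}+\pi_g\dot\sigma_g^2\frac{(y-\gamma_g)^2-\sigma_g^2}{2\sigma_g^4}
\]
and $\dot\pi_g,\dot\gamma_g,\dot\sigma_g^2$ are the derivatives of $\pi_g,\gamma_g,\sigma_g^2$ in direction $a$. The means in a class are distinct. Among terms with $P_g\ne0$, the one with lexicographically largest $(\sigma_g,\gamma_g)$ would dominate as $y\to\infty$. Hence every $P_g$ vanishes, and $a=0$.

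Since $D(x)$ is linear in $x$, the rule $\Lambda(xx^T)=D(x)J_CD(x)^T$ defines a linear map on symmetric matrices, and this map preserves order. Centering the covariates at their mean over $\delta$ is a reparametrization with determinant one. It turns $I_C(\delta)$ into a block diagonal matrix with blocks $kJ_C$ and $J_{\gamma\gamma}\otimes S(\delta)$. Here $J_{\gamma\gamma}$ is the block of $J_C$ for the means, and $S(\delta)=\sum_{i\in\delta}(z_i-\bar z)(z_i-\bar z)^T$. The determinant formula follows from $\det M(\delta)=k\det S(\delta)$.

(b) The score of $y$ is the conditional mean of $s_K$ given $y$. The decomposition of variance, which is the missing information principle \cite{Louis}, gives $I_M(x)=D(x)J_M(z)D(x)^T$ with
\begin{equation}\label{miss}
J_M(z)=\sum_{K<K'}\int\frac{f_Kf_{K'}}f(s_K-s_{K'})(s_K-s_{K'})^Tdy\ge0.
\end{equation}
Since $f_Kf_{K'}/f\le\min(f_K,f_{K'})$, the Cauchy--Schwarz inequality yields
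\[
\int\frac{f_Kf_{K'}}f|s_K|^2\le\Big(\int f_K|s_K|^4\Big)^{1/2}\Big(\int\sqrt{f_Kf_{K'}}\Big)^{1/2}.
\]
The first factor is finite and does not depend on $z$. For the second,
\[
\int\sqrt{f_Kf_{K'}}\le\sum_{g\in K,\,h\in K'}\int\sqrt{\phi_g\phi_h}
\le\sum_{g\in K,\,h\in K'}\exp\Big\{-\frac{(\gamma_g-\gamma_h)^2}{4(\sigma_g^2+\sigma_h^2)}\Big\}.
\]
Each $\gamma_g-\gamma_h$ here is a constant plus $\Delta^Tz$ for some $\Delta\in\cD$. Thus $\tr J_M(z)\le C\sum_\Delta e^{-c(\Delta^Tz)^2}$, and (b) follows because $J_C$ is positive definite.

(c) Let $\Delta$ be the slope difference of the classes $K$ and $K'$, with total weights $\pi_K$ and $\pi_{K'}$. Let $a$ be the direction that changes only the weights, with $\dot\pi_g=\pi_g/\pi_K$ on $K$, $\dot\pi_g=-\pi_g/\pi_{K'}$ on $K'$, and $\dot\pi_g=0$ elsewhere. Then $a^T(s_K-s_{K'})=1/\pi_K+1/\pi_{K'}$. The density $f$ is bounded uniformly in $z$, so \eqref{miss} gives
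\begin{equation}\label{lower}
a^TI_M(x)a\ge c\int f_Kf_{K'}\ge ce^{-C(\Delta^Tz)^2},\qquad a^TI_C(x)a=\frac1{\pi_K}+\frac1{\pi_{K'}}.
\end{equation}
If $I_C(\delta)$ is singular, both determinants in (c) vanish. Otherwise all eigenvalues of $I_C(\delta)^{-1}I(\delta)$ lie in $[0,1]$, and by \eqref{lower} the smallest is at most the factor in (c).
\end{proof}

\section{The proofs of main results}

We need three lemmas for Theorem \ref{free}. Put $\|x\|_*^2=x^T(M^*)^{-1}x$ and $\kappa=d+d^2$. Part (i) of the first lemma is a standard exchange argument; compare \cite{Fedorov,MSTX}.

\begin{lemma}\label{lev}\
\begin{enumerate}
\item[(i)] We have $\|x_j\|_*^2\le d^2/k$ for $j\notin\delta^*$. Hence every set $\delta$ of at most $k$ points satisfies $\sum_{i\in\delta}\|x_i\|_*^2\le\kappa$ and $M(\delta)\le\kappa M^*$. The same holds with $\delta^*$ replaced by any subdata whose determinant is positive and cannot be increased by one exchange.
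\item[(ii)] Let $k=o(N)$. Almost surely $k(M^*)^{-1}$ is bounded for large $N$, and for all bounded $W\subset\R^p$,
\[
\limsup_N\sup_{w\in W}k\|(0,w^T)^T\|_*^2\le C_F\sup_{w\in W}|b(w)|^2,
\]
where $C_F$ depends only on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $h_{ij}=x_i^T(M^*)^{-1}x_j$. Exchanging $i\in\delta^*$ for $j\notin\delta^*$ multiplies the determinant by $(1-h_{ii})(1+h_{jj})+h_{ij}^2\le1$. Summing over $i\in\delta^*$ gives $(k-d)(1+h_{jj})+h_{jj}\le k$. Thus $h_{jj}\le d/(k-d+1)\le d^2/k$. The remaining claims follow from $\sum_{i\in\delta^*}h_{ii}=d$ and $xx^T\le\|x\|_*^2M^*$.

(ii) Put $Q_N=k(M^*)^{-1}$. Almost surely, each open ball of positive $F$-mass eventually holds more than $k$ data points. By (i), it then holds one with $x^TQ_Nx\le d^2$. Applying this to small balls around $d$ affinely independent support points shows that $\limsup\|Q_N\|\le C_F$. It also shows that every limit point $Q$ satisfies $x^TQx\le d^2$ on the support of $F$. Each row of $Q^{1/2}$ therefore has the form $(a,v^T)$ with $v\in\cB$. Consequently $Q^{1/2}(0,w^T)^T=Q^{1/2}(0,b(w)^T)^T$, which proves the claim.
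\end{proof}

By (i), a sequence $\delta$ is nondegenerate exactly when $M^*\le O_P(1)M(\delta)$. The next lemma shows that the strata are few and fine. Let $\diam(i)$ be the $\|\cdot\|_*$-diameter of the stratum of point $i$ within the first $N$ points.

\begin{lemma}\label{fine}
Level $m$ has at most $C_dm$ founders and $C_dm^{2d+1}$ strata, where $C_d$ depends only on $d$. If $k=o(N)$, there are random variables $Z_N=O_P(1)$ such that, for all $m\ge1$ and all subdata $\delta$ whose points have level at least $m$,
\[
\sum_{i\in\delta}\diam(i)^2\le Z_N/m.
\]
\end{lemma}

\begin{proof}
Each founder at least doubles the determinant, so $2^j\le\det A_{m,j}\le(1+j4^m)^d$. This gives $j\le C_dm$. Each layer has at most $(2m^2+1)^d$ strata.

Let $\tau_{m,j}$ be the $j$th founder. If $i$ and $i'$ share a stratum of level $m$ and layer $j$, then $|A_{m,j}^{-1/2}(u_i-u_{i'})|^2\le d/m^4$. Hence
\begin{equation}\label{cell}
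(x_i-x_{i'})(x_i-x_{i'})^T\le\frac d{m^4}\Big(LL^T+\sum_{l\le j}x_{\tau_{m,l}}x_{\tau_{m,l}}^T\Big).
\end{equation}
Let $R_{m,l}$ be the set of data points of level $m$ with $u_i\notin E_{m,l-1}$. A point of layer $j$ belongs to $R_{m,l}$ for every $l\le j$. So \eqref{cell} bounds the sum of $\diam(i)^2$ over any $k$ or fewer points of level $m$ by $dm^{-4}(Y_0+Y_m)$, where
\[
Y_0=k\tr\{L^T(M^*)^{-1}L\},\qquad Y_m=\sum_l\min(k,|R_{m,l}|)\,\|x_{\tau_{m,l}}\|_*^2.
\]
Lemma \ref{lev}(ii) gives $Y_0=O_P(1)$.

Now condition on $T$, on $z_1,\ldots,z_T$, and on the unordered collection of $z_{T+1},\ldots,z_N$. This fixes $L$, $M^*$ and the levels, and leaves the order of the later points uniformly random. The $l$th founder is the first point of $R_{m,l}$. The sets $R_{m,l}$ decrease in $l$, and $R_{m,l}$ contains none of the earlier founders. The event that specified points are the first $l-1$ founders is therefore unchanged by permuting the points of $R_{m,l}$. Given that event, the $l$th founder is uniform on $R_{m,l}$.

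The conditional mean of the $l$th term of $Y_m$ is thus at most the sum of the $\min(k,|R_{m,l}|)$ largest values of $\|x_i\|_*^2$ on $R_{m,l}$. By Lemma \ref{lev}(i) this is at most $\kappa$. Hence $EY_m\le\kappa C_dm$, and we may take $Z_N=d\sum_{m\ge1}m^{-3}(Y_0+Y_m)$.
\end{proof}

The third lemma concerns the strata of the infinite sequence $z_1,z_2,\ldots$. Let $H(\Delta,t)=\{z:|\Delta^Tz|\le t\}$. Let $\omega_m(\Delta,t)$ be the supremum, over all finite initial segments of strata of level at least $m$, of the fraction of the segment that lies in $H(\Delta,t)$. Define
\[
\cE_F=\big\{\Delta\ne0:P\big(\lim_m\omega_m(\Delta,t)=0\text{ for all }t\in\mathbb N\big)<1\big\}.
\]
This is a cone, and it is Borel because $\omega_m$ is jointly measurable in $\Delta$ and the data.

\begin{lemma}\label{escape}
The Hausdorff dimension of $\cE_F$ is at most $p-1$. If $F$ is elliptical or $p=1$, then $\cE_F=\emptyset$.
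\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by $T$ and $z_1,\ldots,z_T$. At the stopping time $\tau_{m,j}$, if it is finite, Step 3 of Algorithm \ref{strata} determines at most $(2m^2+1)^d$ regions of $\R^p$ for layer $j$, which we call cells. No earlier point of level $m$ lies in these cells. Given the past, the later points that fall in a cell $B$ with $F(B)>0$ are iid from $F(\cdot\mid B)$. Almost surely no later point falls in a cell with $F(B)=0$. So a stratum is an iid sequence, possibly preceded by a founder, or is a founder alone.

Define the random measure
\[
\nu_m=E\Big[\sum_{B:F(B)>0}F(\cdot\mid B)+\sum_j1\{z_{\tau_{m,j}}\in\cdot\}\;\Big|\;\mathcal F\Big],
\]
where the sums run over the cells and founders of level $m$. Its total mass is at most $Cm^{2d+1}$, and it is carried by $\{z:|x|\ge2^{m-1}/\|L^{-1}\|\}$.

Fix $H=H(\Delta,t)$ and $0<\epsilon<1$. Running means of iid indicators form a reverse martingale. By Doob's inequality, the probability that the running fraction in $H$ of an iid sequence from $F(\cdot\mid B)$ ever exceeds $\epsilon$ is at most $F(H\mid B)/\epsilon$. Placing a founder outside $H$ at the front only lowers these fractions. Given $\mathcal F$, the probability that some initial segment at level $m$ has a fraction above $\epsilon$ is therefore at most $\nu_m(H)/\epsilon$. By the Borel--Cantelli lemma, $\Delta\notin\cE_F$ provided that
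\begin{equation}\label{sum}
\sum_m\nu_m(H(\Delta,t))<\infty\quad\text{almost surely, for every }t\in\mathbb N.
\end{equation}

We now use the usual method for bounding exceptional sets of projections. Suppose that $\cE_F$ has dimension greater than some $s>p-1$. Frostman's lemma \cite[Theorem 8.8]{Mattila} provides a probability measure $\lambda$ with compact support in $\cE_F$ that gives mass at most $C\varrho^s$ to each ball of radius $\varrho$. For $|z|\ge1$, the part of this support where $|\Delta^Tz|\le t$ is covered by $C_t|z|^{p-1}$ balls of radius $1/|z|$. Thus $\lambda\{\Delta:|\Delta^Tz|\le t\}\le C_t|x|^{p-1-s}$ for all $z$. It follows that
\[
\int\sum_m\nu_m(H(\Delta,t))\,\lambda(d\Delta)\le C_{t,L}\sum_mm^{2d+1}2^{-m(s-p+1)}<\infty
\]
almost surely. By Fubini's theorem, \eqref{sum} holds for $\lambda$-almost every $\Delta$. This contradicts $\lambda(\cE_F)=1$.

For $p=1$, a nonempty cone has dimension one, so $\cE_F$ is empty. Finally let $z=\mu+Aw$, with $A$ nonsingular and $w$ spherically symmetric. For orthogonal $O$, the map $z\mapsto\mu+AOA^{-1}(z-\mu)$ preserves $F$ and leaves every $u_i$, and hence every stratum, unchanged. Translating a slab does not affect the definition of $\cE_F$, because all widths $t$ occur there. So $\cE_F$ is invariant under the maps $\Delta\mapsto(AOA^{-1})^T\Delta$, which act transitively on rays. It is not all of $\R^p\setminus\{0\}$, so it is empty.
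\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
\emph{Step 1: points of low level can be replaced.} Fix $m$. Call a stratum eligible if it has level at least $m$ and at least $k$ points among the first $N$. Put
\[
a_{N,m}=k\max_i\min_j\|x_i-x_j\|_*^2,
\]
where $i$ ranges over the data points of level below $m$ and $j$ over the first points of eligible strata. We claim that, almost surely, eligible strata exist for large $N$ and $a_{N,m}\to0$.

Let $\epsilon>0$, and let $b_0$ be in the support of $b(z)$, which is compact. By (U), there are arbitrarily high levels $l$ at which $\{|b(z)-b_0|<\epsilon\}$ has positive $F$-mass. Such a level has finitely many strata, so one of them contains infinitely many points of this set. Its cell has positive mass. The stratum therefore holds a positive limiting fraction of the data and, if $l\ge m$, is eventually eligible.

Applying the projection $b$ to \eqref{cell}, we see that any two points of this stratum satisfy
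\[
|b(z_i)-b(z_{i'})|^2\le dl^{-4}(d+C_dl)\,\operatorname{ess\,sup}|b(z)|^2.
\]
If $l$ is large, its first point $j$ thus has $|b(z_j)-b_0|<2\epsilon$. Choose such a stratum for each $b_0$ in a finite $\epsilon$-net of the support. Every point $i$ then has $|b(z_i-z_j)|<3\epsilon$ for one of finitely many first points $j$. The points of level below $m$ lie in a bounded set that does not depend on $N$. Lemma \ref{lev}(ii) gives $\limsup_Na_{N,m}\le9C_F\epsilon^2$, which proves the claim.

\emph{Step 2: the matrix $M$ is preserved.} As $\delta^0$ is nondegenerate, we have $\kappa^{-1}\|x\|_*^2\le\|x\|_0^2\le\Gamma_N\|x\|_*^2$ with $\Gamma_N=O_P(1)$. The triangle inequality and Lemma \ref{fine}, applied to the replacement points, give
\[
e_m\le2\Gamma_N(a_{N,m}+Z_N/m)\qquad\text{for every }\delta.
\]
Letting first $N\to\infty$ and then $m\to\infty$, we obtain
\[
\zeta_N:=\max_\delta(e_{\hat m}+1/\hat m)=o_P(1).
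\]
For every $\delta$, therefore,
\begin{equation}\label{move}
\hat m\ge1/\zeta_N,\qquad\sum_{i\in\delta}\|x_i-x_{i'}\|_*^2\le\kappa\zeta_N.
\end{equation}
The spectral norm of $(M^*)^{-1/2}\{M(\tilde\delta)-M(\delta)\}(M^*)^{-1/2}$ is at most
\[
\sum_{i\in\delta}\|x_i-x_{i'}\|_*(\|x_i\|_*+\|x_{i'}\|_*)\le2\kappa\sqrt{\zeta_N},
\]
by the Cauchy--Schwarz inequality and Lemma \ref{lev}(i). Applying $\Lambda$ gives
\begin{equation}\label{complete}
-2\kappa\sqrt{\zeta_N}\,I_C(\delta^*)\le I_C(\tilde\delta)-I_C(\delta)\le2\kappa\sqrt{\zeta_N}\,I_C(\delta^*).
\end{equation}

\emph{Step 3: the missing information is negligible.} Let $\bar\omega_m$ be the supremum of the mean of $\eta(z_i)$ over initial segments of strata of level at least $m$. It is nonincreasing in $m$, and for every $t$,
\[
\bar\omega_m\le C\sum_{\Delta\in\cD}\{\omega_m(\Delta,t)+e^{-ct^2}\}.
\]
Since $\cD\cap\cE_F=\emptyset$, we have $\bar\omega_m\to0$ almost surely.

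The set $\tilde\delta$ is a disjoint union of initial segments $U$ of strata of level at least $\hat m$. For $i,j\in U$ we have $\|x_i\|_*^2\le2\|x_j\|_*^2+2\diam(j)^2$. Multiplying by $\eta(z_i)$, summing over $i$ and averaging over $j$ gives
\[
\sum_{i\in U}\eta(z_i)\|x_i\|_*^2\le2\bar\omega_{\hat m}\sum_{j\in U}\{\|x_j\|_*^2+\diam(j)^2\}.
\]
Also $I_C(x)=\Lambda(xx^T)\le\|x\|_*^2I_C(\delta^*)$. Summing over $U$, and using Theorem \ref{bound}(b), Lemmas \ref{lev} and \ref{fine}, and \eqref{move}, we find
\[
0\le I_M(\tilde\delta)\le2(\kappa+Z_N)\,\bar\omega_{\lceil1/\zeta_N\rceil}\,I_C(\delta^*).
\]
The factor on the right is $o_P(1)$ and does not depend on $\delta$. Together with \eqref{complete} this proves \eqref{key}. The statements about $\cE_F$ are Lemma \ref{escape}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
(a) Nondegeneracy gives $I_C(\delta^*)\le O_P(1)I_C(\delta)$, so \eqref{key} implies $I(\tilde\delta)\sim I_C(\delta)$. This applies in particular to $\delta^*$. By Theorem \ref{bound},
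\[
\det I(\widetilde{\delta^*})\le\max_{\delta'}\det I(\delta')\le\det I_C(\delta^*),
\]
and the ratio of the two outer terms tends to one. The formula for $\Eff$ now follows from Theorem \ref{bound}(a). The formula for $V_g$ follows by inversion.

(b) Put $n=\lfloor\alpha k/d\rfloor$, which is eventually at least $d$. The leverages $h_i=x_i^TM(\delta)^+x_i$, $i\in\delta$, defined with the Moore--Penrose inverse, sum to at most $d$ and satisfy $x_ix_i^T\le h_iM(\delta)$. Removing the $n$ points of smallest leverage therefore leaves a matrix that is at least $(1-\alpha)M(\delta)$.

Let $\delta^\circ$ be an $n$-point subset of $\delta^0$ whose determinant is positive and cannot be increased by one exchange within $\delta^0$. Cover $\delta^0$ by $\lceil k/n\rceil$ sets of at most $n$ points. Lemma \ref{lev}(i), with $\delta^0$ as the full data, gives $M(\delta^0)\le\lceil k/n\rceil\kappa M(\delta^\circ)$. Add $\delta^\circ$ to the remaining points of $\delta$, and add arbitrary points if needed to reach size $k$. The resulting set $\delta'$ is nondegenerate uniformly in $\delta$, and $M(\delta')\ge(1-\alpha)M(\delta)$. By \eqref{key}, $\hat\delta=\widetilde{\delta'}$ has the stated property.

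(c) We follow Cram\'er's argument, with derivative bounds that are uniform in $x$. Let $v_g=(y-\gamma_g)/\sigma_g$ and $w_g=\pi_g\phi_g/f$. The first three derivatives of $\log f$ with respect to $\psi$ are polynomials in terms $w_gv_g^n$. Their coefficients are bounded when the variances and weights are near their true values. For any expert $h$ we have $w_g\le\min\{1,Ce^{(v_h^2-v_g^2)/2}\}$. Treating $|v_g|\le2|v_h|$ and $|v_g|>2|v_h|$ separately gives
\[
w_g|v_g|^n\le C_n(1+|v_h|^n).
\]
Take $h$ to be the expert that generated $y$. On a ball of fixed small radius around the true $\psi$, these derivatives are then bounded by a fixed polynomial in the absolute value of a standard normal variable.

Put $\Omega=I_C(\delta)$. For $i\in\tilde\delta$ let $B_i=D(x_i)^T\Omega^{-1/2}$ and $h_i=x_i^TM(\delta)^{-1}x_i$. Then $B_i^TJ_CB_i\le h_i\Id$, so $\|B_i\|^2\le Ch_i$. By \eqref{move} and nondegeneracy, $\sum_ih_i=O_P(1)$ and $\max_ih_i=o_P(1)$. Therefore
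\[
\sum_{i\in\tilde\delta}\|B_i\|^3\to0,\qquad\Omega^{-1/2}I(\tilde\delta)\Omega^{-1/2}\to\Id
\]
in probability. Passing to subsequences and conditioning on the covariates, we may treat these limits as deterministic.

Replacing $\theta$ by $\theta+\Omega^{-1/2}t$ adds $B_it$ to the $i$th vector $\psi$. Taylor expansion of the log-likelihood $\ell$ gives, uniformly for bounded $t$,
\[
\ell(\theta+\Omega^{-1/2}t)-\ell(\theta)=t^TU_N-\tfrac12|t|^2+o_P(1),
\]
where $U_N$ is the normalized score. Indeed, the mean of the normalized Hessian tends to $-\Id$, its entries have variance $O(\sum\|B_i\|^4)$, and the remainder is $O_P(\sum\|B_i\|^3)$. Lyapunov's theorem shows that $U_N$ converges in distribution to $\mathcal N(0,\Id)$. A maximizer over $|t-U_N|\le1$ is $U_N+o_P(1)$, and so is an interior point with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
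(a) Pass to a subsequence on which $k/N\ge\alpha>0$, and choose a ball with $F$-mass above $1-\alpha/4$. Eventually at least half the points of every subdata lie in this ball. Theorem \ref{bound} then gives $\max_\delta\det I(\delta)\le(1-c)\det I_C(\delta^*)$. This contradicts \eqref{key} for $\delta=\delta^*$.

(b) By (a) we may assume $k=o(N)$. As (U) fails, there are a support point $b_0$ of $b(z)$ and numbers $\varrho,R>0$ such that, almost surely, $|b(z)-b_0|<\varrho$ implies $|z|\le R$. Let $\delta$ consist of the $k$ points with $b(z_i)$ nearest to $b_0$. Then $\max_{i\in\delta}|b(z_i)-b_0|\to0$.

Suppose that $\tilde\delta$ satisfies \eqref{key}. For the direction $a$ in \eqref{lower}, all subdata have the same value of $a^TI_Ca$, which is of order $k$. Hence $a^TI_M(\tilde\delta)a=o_P(k)$. By \eqref{lower}, for each $\Delta\in\cD$ and each $t$, only $o_P(k)$ points of $\tilde\delta$ lie in $H(\Delta,t)$. Taking $t$ large, we find that all but $o_P(k)$ of its points have $\eta(z_i)\le1/2$ and $|z_i|>R$, and so $|b(z_i)-b_0|\ge\varrho$.

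For $v$ in an orthonormal basis of $\cB$, let $a_v$ be the direction that changes only $\beta_1$, by $(-v^Tb_0,v^T)^T$. The linear functional $\Psi(A)=\sum_va_v^TAa_v$ preserves order, and $\Psi(I_C(x))=(J_C)_{11}|b(z)-b_0|^2$. Thus $\Psi(I_C(\delta))=o_P(k)$ and $\Psi(I_C(\delta^*))=O(k)$. But Theorem \ref{bound}(b) gives $\Psi(I(\tilde\delta))\ge(1/2-o_P(1))k(J_C)_{11}\varrho^2$, which contradicts \eqref{key}.

(c) Let $z$ be a standard normal variable times a uniformly chosen coordinate vector. Then $\cB=\{0\}$. Whenever the first covariate is nonzero, $\Delta^Tz=0$, so the two means differ by a constant. By \eqref{miss}, the diagonal entry of $I(x)$ for the first slope of expert $1$ is $1-c$ times that of $I_C(x)$ on the whole support of $F$, for a constant $c>0$. So \eqref{key} fails in this entry for the $\delta$ that maximizes $\sum_{i\in\delta}z_{i1}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
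Write $z_i=\mu+\Phi w_i$, or its coordinatewise exponential, with $w_i\sim\mathcal N(0,\rho)$. Put $t_N=\sqrt{2\log N}$. A point at a fixed rank from the top or bottom of covariate $j$ has
\begin{equation}\label{concomitant}
w=w_j\rho_{\cdot j}+\xi,\qquad w_j=\pm t_N+o_P(1),
\end{equation}
where $\xi\sim\mathcal N(0,\rho-\rho_{\cdot j}\rho_{\cdot j}^T)$ is independent of the $j$th coordinate $w_j$. As $|\rho_{lj}|<1$ for $l\ne j$, the probability that a selection rule skips any point tends to zero. Since $k$ is fixed, Theorem \ref{bound}(b) gives $I(\delta)\sim I_C(\delta)$ if $|\Delta^Tz|\to\infty$ in probability for all $\Delta\in\cD$ and all selected points. By Theorem \ref{bound}(c), this relation fails if one of these quantities is $O_P(1)$.

(a) By \eqref{concomitant}, $\Delta^Tz=\pm t_N(\Sigma\Delta)_j/\sigma_{zj}+O_P(1)$, which proves the equivalence. Also $S(\delta^{IB})/t_N^2\to2r\Phi\rho^2\Phi$, as in \cite{WYS}. The largest squared Mahalanobis distance in the data is $t_N^2(1+o_P(1))$, so
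\[
\tr\{\Sigma^{-1}S(\delta^*)\}\le2prt_N^2(1+o_P(1)).
\]
IBOSS applied to $\Sigma^{-1/2}z_i$ gives subdata with $S/t_N^2\to2r\Sigma$. The eigenvalues of $\Sigma^{-1}S(\delta^*)/t_N^2$ thus attain asymptotic equality in the arithmetic--geometric mean inequality, and $S(\delta^*)/t_N^2\to2r\Sigma$. Hence $\det M(\delta^{IB})/\det M^*\to\det\rho$. The remaining claims follow from Theorem \ref{opt}(a) and its proof, since $\cE_F=\emptyset$.

(b) For a point as in \eqref{concomitant}, $\Delta^Tz=q^TX$, where
\[
q_l=\Delta_le^{\mu_l+\sigma_{zl}\rho_{lj}w_j},\qquad X_l=e^{\sigma_{zl}\xi_l},
\]
and $q$ and $X$ are independent. We have $X_j=1$, and the other coordinates of $X$ have a joint density. So $P(a^TX=0)=0$ for all $a\ne0$. By compactness of the sphere, $\sup_{|a|=1}P(|a^TX|\le\epsilon)\to0$ as $\epsilon\to0$. Therefore $|\Delta^Tz|\to\infty$ in probability if $\pm\rho_{lj}>0$ for some $l$ with $\Delta_l\ne0$. Otherwise $\Delta^Tz=O_P(1)$. This proves the equivalence.

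If all correlations are positive, the $k/2$ lower extremes tend to $z=0$ in probability. Without parallel experts, the entry of $J_M(z)$ for $\gamma_g$ is continuous and positive by \eqref{miss}. With probability tending to one, the entry of $I(\delta^{IB})$ for the intercept of expert $g$ is thus at most $k\pi_g/\sigma_g^2-c$. The matrix $V_g^{-1}$ is a Schur complement, so it is at most the $\beta_g$ block of $I(\delta^{IB})$. The relation in (b) would force its intercept entry to tend to $k\pi_g/\sigma_g^2$, which is impossible.

(c) The divergence argument in (b) used only the independence in \eqref{concomitant} and $w_j\to\infty$. With $l=j$, it applies to every point of $\delta^n$, taking $j=1$ for the last $n_0$ points. Hence $I(\delta^n)\sim I_C(\delta^n)$.

Divide covariate $j$ by $e^{\mu_j+\sigma_{zj}t_N}$. Its upper extremes then tend to the $j$th coordinate vector. The lower extremes used by IBOSS and the first $\lceil\log N\rceil$ data points tend to $0$. This proves the last claim, and shows that the rescaled $\det M(\delta^n)$ tends to $n_0\cdots n_p$.

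For $l\ne j$,
\[
\max_i\min(w_{ij},w_{il})\le\max_i\frac{w_{ij}+w_{il}}2=\sqrt{\frac{1+\rho_{lj}}2}\;t_N+o_P(1).
\]
So all rescaled data points are uniformly within $o_P(1)$ of the simplex spanned by $0$ and the coordinate vectors. The function $\det M$ is convex in each point separately. Its maximum over $k$ points of the simplex is therefore attained at the vertices, and equals $\max_{n'}n_0'\cdots n_p'$. For a maximizing $n'$, it follows that $\det I(\delta^{n'})/\det I_C(\delta^*)\to1$. The denominator of $\Eff$ lies between these two determinants, and Theorem \ref{bound}(a) gives the limit of $\Eff(\delta^n)$.
\end{proof}

\end{document}
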